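\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mix}{\mathsf{M}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Generating Rational Distributions using Bridges in Multivalued Stochastic Relay Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic relay circuit combines a few kinds of random switches into a new probability distribution. Lee and Bruck showed that the switches $\frac12,\frac13,\dots,\frac1q$ generate every $N$-state distribution with denominator $q^n$, using about $(q-1)N(n-\log_qN)$ random switches. How many switches, and which kinds, are really needed?

We show that for fixed $q$ the two kinds $\frac12$ and $\frac1q$ are enough, and that $(1+o(1))Nn/\log_qN+O(N\sqrt{\log N})$ of them suffice as $N\to\infty$. Our circuits are planar but not series-parallel. When $n$ grows faster than $(\log N)^{3/2}$, the bound is asymptotically optimal, including its constant, among planar circuits over any finite switch set. If in addition $n$ is at most polynomial in $N$, it is optimal up to a constant factor among all circuits. For odd $q$ we also prove that the switches $\frac1q,\dots,\frac{q-1}q$ generate a distribution with denominator $q^n$ if and only if exactly one of its numerators is odd. In particular they generate every probability $a/q^n$, which series-parallel circuits cannot do for a prime $q\ge5$.
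\end{abstract}

\section{Introduction}

\subsection{Motivation}
A physical device usually has only a few sources of randomness, and it can combine them only through its wiring. Two questions then arise: which distributions can the device produce, and how many sources does it need? For relay circuits with many states, the known constructions work through the digits of each probability one at a time. Can one switch do the work of many digits?

\subsection{Probability Generation with Relays}
The conversion of one random source into another was studied algorithmically by von Neumann \cite{vN} and by Knuth and Yao \cite{KY}. For two-state relays, Skhirtladze \cite{Skh} and Wilhelm and Bruck \cite{WB} generated all binary and ternary fractions with series-parallel (sp) circuits. Kolpakov \cite{K94} found finite generating sets, again for sp circuits, when the denominators may involve two or more primes. Zhou, Loh and Bruck \cite{ZLB} studied the switch set
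\[
\mathbf S_q=\{\tfrac1q,\tfrac2q,\dots,\tfrac{q-1}q\}.
\]
They realized every $a/q^n$ with $O(n\log q)$ switches when $q$ is a multiple of 2 or 3. They also proved that sp circuits miss some $a/q^n$ when $q\ge5$ is prime. To our knowledge, the only such primes for which general circuits were known to have a finite generating set are 5 and 7, a result we recall from Kolpakov \cite{K92}.

Lee and Bruck \cite{LB} introduced stochastic relays with $N$ states, and their work is the closest to ours. With the switch set $\{\frac12,\frac13,\dots,\frac1q\}$ they realize every $N$-state distribution with denominator $q^n$. For $n\ge\lceil\log_qN\rceil$ the number of random switches is at most
\begin{equation}\label{eq:LB}
(q-1)(N-1)\bigl(n-\lceil\log_qN\rceil\bigr)+q^{\lceil\log_qN\rceil}-1
\end{equation}
(their Theorem 3 for $q=2$, and Theorem 5 in general). Factoring $q$ can lower the constant, but we know of no earlier improvement in the order of growth.

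\subsection{Multivalued Stochastic Relays}
We use the model of \cite{LB}. A circuit is a finite undirected multigraph with terminals $s$ and $t$, whose edges are switches with states in $\{0,\dots,N-1\}$. A deterministic switch has a fixed state. A \emph{$p$-pswitch} is in state $N-1$ with probability $p$ and in state $0$ otherwise. The pswitches are independent, and their probabilities come from a finite \emph{switch set}. The state of a path is the minimum along it, and the state of the circuit is the maximum over all $s$--$t$ paths. A subcircuit made only of pswitches acts as a single pswitch.

We describe a distribution $(p_0,\dots,p_{N-1})$ by its \emph{tail} $F(i)=p_i+\dots+p_{N-1}$, $1\le i\le N-1$. Call a switch \emph{closed at level $i$} if its state is at least $i$. The tail of a circuit at $i$ is the probability that the switches closed at level $i$ connect the terminals. Hence the series composition $xy$ has tail $F_xF_y$, and the parallel composition $x+y$ has tail $1-(1-F_x)(1-F_y)$.

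A circuit is \emph{planar} if it can be drawn without crossings after an extra edge $st$ is added. All sp circuits are planar, and substituting planar circuits for edges preserves planarity. A distribution \emph{has denominator $D$} if its probabilities are multiples of $1/D$. For $q,N\ge2$ and $n\ge1$, let $L_q(N,n)$ be the least number of pswitches that suffices to realize every $N$-state distribution with denominator $q^n$ by a planar circuit over $\{\frac12,\frac1q\}$. Logarithms are to base 2 unless marked. Implied constants depend only on $q$ and the switch set.

Our results are as follows.
\begin{enumerate}
\item A bridge that mixes two distributions with exact weights, and a way of using it to share switches between states (Sections II and III).
\item Our main result (Sections IV and V):
\[
L_q(N,n)\le\Bigl(1+O\bigl((\log N)^{-1/4}\bigr)\Bigr)\frac{Nn}{\log_qN}+O\bigl(N\sqrt{\log N}\bigr).
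\]
Its ratio to \eqref{eq:LB} tends to $0$ when $N\to\infty$ and $n\ge(1+\epsilon)\log_qN$ for a fixed $\epsilon>0$. For bounded $N$ we claim no saving in size.
\item A lower bound, which matches this asymptotically for planar circuits when $N\to\infty$ and $n/(\log N)^{3/2}\to\infty$ (Section VI).
\item For odd $q$, an exact description of the distributions realizable over $\mathbf S_q$, with size $O(n)$ in the two-state case (Section VII).
\end{enumerate}

\section{Cuts and Mixers}

We have two ways of assembling a distribution from simpler ones. The first is the block-interval cut of \cite{LB}. We restate it in terms of tails, together with the consequences we need.

\begin{lemma}[Cuts, after \cite{LB}]\label{lem:cut}
\leavevmode
\begin{enumerate}
\item[(a)] Let $F$ be a tail and $0<h<1$. If $x$ has tail $\max(0,\frac{F-h}{1-h})$ and $y$ has tail $\min(\frac Fh,1)$, then $x+hy$ has tail $F$.
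\item[(b)] Inserting or deleting states of probability zero does not affect realizability, planarity or the number of pswitches needed. In particular, $L_q(N,n)$ is nondecreasing in $N$.
\item[(c)] $L_2(N,n)\le Nn$, and $L_2(N,\lceil\log N\rceil+r)\le N(r+2)$ for integers $r\ge0$.
\item[(d)] A distribution with probability $2^{-k}$ on each of $\ell$ nonzero states, and the rest on state $0$, is realized by an sp circuit over $\{\frac12\}$ with at most $\ell+k$ pswitches.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), check the cases $F(i)\le h$ and $F(i)\ge h$ with the composition rules. For (b), nondecreasing relabelings of the states commute with $\min$ and $\max$. So we relabel the deterministic switches, and then confine the output to the desired range with one deterministic switch in series and one in parallel.

For (c) and (d), cut at $h=\frac12$ until all tails take only the values 0 and 1. Such tails belong to deterministic switches. We spend one pswitch for each open interval $(a/2^j,(a+1)/2^j)$ that contains a value of $F$. With denominator $2^n$ there are at most $\min(2^j,N-1)$ such intervals for each $j<n$, and none for $j\ge n$. In (d) there are at most $\lceil\ell/2^{k-j}\rceil$ for each $j<k$. Summing over $j$ gives the bounds.
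\end{proof}

The second way is addition. Series and parallel connections both contain a product term $F_xF_y$, and we would like a connection without one.

\emph{Definition (mixer).} A mixer with coefficients $(\alpha,\beta,\gamma)$ is a circuit with two slots $x,y$ whose tail is $\alpha F_x+\beta F_y+\gamma$, for all independent circuits placed in the slots.

Thus a mixer gives each state $i\ge1$ the probability $\alpha\Pr(x=i)+\beta\Pr(y=i)$, and gives state $N-1$ an additional $\gamma$. Closing both slots shows that $\alpha+\beta+\gamma\le1$.

\begin{lemma}[Bridge Mixer]\label{lem:bridge}
Let $W$ be a network of pswitches with three terminals $s,v,t$. Define, within $W$,
\begin{align*}
Z&=\Pr(\text{no two of $s,v,t$ are connected}),\\
B&=\Pr(\text{$s$ is connected to $v$ but not to $t$}),\\
T&=\Pr(\text{$s$ is connected to neither $v$ nor $t$}).
\end{align*}
Add a vertex $u$, a slot $x$ on $su$, a slot $y$ on $vt$, a $g$-pswitch on $ut$ and an $r$-pswitch on $uv$. If
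\begin{equation}\label{eq:balance}
Z(1-g)r=Bg(1-r),
\end{equation}
then the result is a mixer with $\alpha=T(g+r-gr)$, $\beta=B(1-gr)$ and $\gamma=1-T-\beta$.
\end{lemma}
\begin{proof}
Fix a level, and write $x,y$ for the probabilities that the slots are closed. We condition on how $W$ connects its terminals:
\[
\begin{array}{l|l|l}
\text{connections in }W&\text{probability}&\text{probability that $s$ reaches $t$}\\\hline
\text{none}&Z&gx+(1-g)r\,xy\\
\text{only $v$ with $t$}&T-Z&(g+r-gr)x\\
\text{only $s$ with $v$}&B&gr+g(1-r)x+(1-gr)y-g(1-r)xy\\
\text{$s$ with $t$}&1-T-B&1
\end{array}
\]
In the weighted sum, the coefficient of $xy$ vanishes by \eqref{eq:balance}. The other coefficients, again using \eqref{eq:balance}, are as stated.
\end{proof}

For an integer $f\ge1$, let $W$ be a single $2^{-f}$-pswitch on $sv$, and take $g=1-2^{-f}$ and $r=\frac12$. Then \eqref{eq:balance} holds. We obtain a planar mixer $\Mix_f$, built from $2f+1$ pswitches of probability $\frac12$, with
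\begin{equation}\label{eq:Mf}
\alpha_f=\frac{(2^f-1)(2^{f+1}-1)}{2^{2f+1}},\qquad
\beta_f=\frac{2^f+1}{2^{2f+1}},\qquad
\gamma_f=\frac{2^f-1}{2^{2f+1}}.
\end{equation}
For example, $\Mix_1$ is the ordinary five-edge bridge, with tail $\frac38F_x+\frac38F_y+\frac18$. For large $f$, the mixer $\Mix_f$ passes $x$ almost unchanged, since $\alpha_f\ge1-\frac32 2^{-f}$.

\section{Sharing Switches between States}

How does mixing save switches? Write the probabilities in a base slightly smaller than $N$. In each digit position, many states then have the same digit. We build each digit value once, and attach a state to it at the price of one pswitch. Grouping equal blocks in this way is the idea of Lupanov's synthesis method \cite{Lup} and of Yao's algorithm for powers \cite{Yao}. Our difficulty is to keep the result exact, since every mixer rescales and shifts its inputs.

Throughout this section we fix $q$, $n$ and integers $K\ge1$ and $b\ge4+\log q$. Let
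\[
e=\lceil n/K\rceil,\qquad f=\text{the least even integer with }2^f\ge5q^e,\qquad Q=q^n2^{4f+4}.
\]
Then $e\le n$ and $f\le e\log q+5$. Group the factors $2$ and $q$ of $Q$ greedily into products $Q_1,\dots,Q_J$, each at most $2^{b-3}$. Every product except the last exceeds $2^{b-3}/q$, so
\begin{equation}\label{eq:J}
J\le1+\frac{\log Q}{b-3-\log q}.
\end{equation}
Finally, put $\Delta=4f+4+3J+4b$. None of these numbers depends on $N$. All circuits in this section are planar and use only $\{\frac12,\frac1q\}$.

\subsection{Digit Tables}

\begin{lemma}[Digit Table]\label{lem:table}
Let $k=\lceil\log N\rceil$ and $\omega=(\frac38)^{J+b}2^{-b-k}$. There is a multiple $\gamma^*\in[0,1]$ of $1/(8^{J+b}Q)$ with the following property. For all integers $y_1,\dots,y_{N-1}\in[0,Q)$, some circuit with at most
\[
JN+J2^b(k+b+3)+\log Q
\]
pswitches gives each state $i\ge1$ the probability $\omega y_i/Q$, plus an additional $\gamma^*$ on state $N-1$.
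\end{lemma}
\begin{proof}
We absorb the factor $\frac38$ of $\Mix_1$ into the base, using rational-base digits as in \cite{AFS}. Put $\theta_j=3/(8Q_j)$. For an integer $0\le y<Q$, set $y^{(0)}=y$ and
\[
d_j(y)=y^{(j-1)}\bmod 8Q_j,\qquad y^{(j)}=\theta_j\bigl(y^{(j-1)}-d_j(y)\bigr).
\]
Then $0\le d_j(y)<2^b$, and each $y^{(j)}$ is a nonnegative integer. Since $y^{(J)}\le\theta_1\cdots\theta_Jy<1$, we have $y^{(J)}=0$. Unrolling the recursion gives
\begin{equation}\label{eq:digits}
\sum_{j=1}^J\theta_j\cdots\theta_J\,d_j(y)=\theta_1\cdots\theta_J\,y=\Bigl(\frac38\Bigr)^J\frac yQ.
\end{equation}

Fix a position $j$. For each $0\le d<2^b$, use Lemma \ref{lem:cut}(d) to put probability $2^{-k}$ on every state $i\ge1$ with $d_j(y_i)=d$. Place this circuit in series with a $d/2^b$-pswitch, which takes at most $b$ pswitches of probability $\frac12$. Make the $2^b$ resulting circuits the leaves of a complete binary tree of mixers $\Mix_1$, and call the tree $D_j$. It gives state $i\ge1$ the probability $(\frac38)^b2^{-b-k}d_j(y_i)$, plus a fixed multiple of $8^{-b}$ on state $N-1$. Every state belongs to just one leaf, so $D_j$ has at most $N+2^b(k+b)+3(2^b-1)$ pswitches.

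Let $Y_0$ be a switch in state 0. Let $Y_j$ be $\Mix_1(D_j,Y_{j-1})$ in series with a $1/Q_j$-pswitch, which adds at most $3+\log Q_j$ pswitches. Apart from a constant on state $N-1$, this step adds the probabilities of $D_j$ and $Y_{j-1}$ and multiplies them by $\theta_j$. By \eqref{eq:digits}, $Y_J$ gives state $i$ the probability $\omega y_i/Q$, apart from that constant. By induction, the constant in $Y_j$ is independent of the $y_i$ and is a multiple of $1/(8^{j+b}Q_1\cdots Q_j)$. Adding the sizes completes the proof.
\end{proof}

\subsection{Coarse Parts and Residues}

A digit table supplies only small probabilities, and their numerators contain unwanted factors. We repair these two defects with two binary distributions that have few digits.

\begin{lemma}[Heavy Boundary States]\label{lem:heavy}
Let $N\ge2$ and $k=\lceil\log N\rceil$. Suppose $(p_0,\dots,p_{N-1})$ has denominator $q^n$, all $p_i>0$, and $p_0,p_{N-1}\ge q^{-e}$. Then it can be realized with at most
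\[
JN+2L_2(N,k+\Delta)+J2^b(k+b+3)+3\log Q
\]
pswitches.
\end{lemma}
\begin{proof}
The circuit is $\Mix_f\bigl(\Mix_{f+1}(X,Y),R\bigr)$. Here $X$ is a coarse approximation, $Y$ is a digit table, and $R$ corrects residues. The three inputs have weights
\[
w_X=\alpha_f\alpha_{f+1},\qquad w_Y=\alpha_f\beta_{f+1},\qquad w_R=\beta_f.
\]
The total constant on state $N-1$ is $\Gamma=\gamma_f+\alpha_f\gamma_{f+1}+w_Y\gamma^*$. By the choice of $f$,
\begin{equation}\label{eq:slack}
\Gamma\le1-w_X\le\tfrac94\,2^{-f}\le\tfrac12q^{-e}.
\end{equation}
Let $p_i'=p_i$ for $1\le i\le N-2$, and $p'_{N-1}=p_{N-1}-\Gamma$. These are the probabilities that the inputs must supply. All of them are at least $\frac12q^{-n}$.

\emph{Part 1: Passing to integers.} Put $\sigma=k+\Delta$ and
\[
H=w_XQ,\qquad m=2^f+1,\qquad M=3^{J+b}(2^f-1)(2^{f+1}-1)(2^{f+1}+1).
\]
By \eqref{eq:Mf}, $H$ is a positive integer with $H\le Q$, and $w_Y\omega=M/2^\sigma$. Since $\omega\le2^{-k}$, we have $NM\le2^\sigma$. Since $f$ is even, $m$ is prime to 6. The last three factors of $M$ are $-2,-3,-1$ modulo $m$, so $\gcd(m,M)=1$.

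The numbers $P_i=2^\sigma Qp'_i$ are integers, because $\Gamma$ is a multiple of $1/(2^{4f+4}8^{J+b}Q)$. They satisfy $P_i\ge2^{\sigma}2^{4f+3}\ge mM$. Define $x_i=\lfloor(P_i-mM)/H\rfloor\ge0$, so that
\[
mM\le P_i-Hx_i<mM+H.
\]
Choose the integer $0\le r_i<M$ with $mr_i\equiv P_i-Hx_i\pmod M$. Then
\begin{equation}\label{eq:three}
P_i=Hx_i+mr_i+My_i
\end{equation}
for an integer $y_i$ with $0\le y_i<m+Q/M<Q$.

\emph{Part 2: The three inputs.} Let $X$ give each state $i\ge1$ the probability $x_i/2^\sigma$. This defines a distribution, because by \eqref{eq:slack}
\[
\sum_{i\ge1}\frac{x_i}{2^\sigma}\le\sum_{i\ge1}\frac{p'_i}{w_X}\le\frac{1-q^{-e}}{w_X}\le1.
\]
The numbers $r_i/2^\sigma$ also sum to at most 1, because $NM\le2^\sigma$. Let $R$ be a circuit with these probabilities on the states $i\ge1$, in series with a pswitch of probability $2^{2f+1}/Q=2^{-2f-3}q^{-n}$. Let $Y$ be the digit table for the $y_i$.

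After weighting, $X$, $R$ and $Y$ contribute $Hx_i$, $mr_i$ and $My_i$ to state $i$, in units of $1/(2^\sigma Q)$. By \eqref{eq:three}, every state $i\ge1$ receives exactly $p_i$, and hence so does state 0.

The two binary distributions cost at most $L_2(N,\sigma)$ each. The two outer mixers together cost $4f+4\le\log Q$, and the series pswitch in $R$ costs $2f+3+n\le\log Q$. Lemma \ref{lem:table} accounts for the rest.
\end{proof}

\subsection{Splitting}

It remains to remove the assumption on the boundary states.

\begin{lemma}[Splitting]\label{lem:split}
Let $k=\lceil\log N\rceil$. Every $N$-state distribution with denominator $q^n$ can be realized with at most
\begin{equation}\label{eq:master}
\sum_j\Bigl[JN_j+2L_2\bigl(N_j,\lceil\log N_j\rceil+\Delta\bigr)\Bigr]+2^K\Bigl[J2^b(k+b+3)+3\log Q\Bigr]
\end{equation}
pswitches, for some list of fewer than $2^K$ integers $2\le N_j\le N$ with $\sum_jN_j\le N+3\cdot2^K$.
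\end{lemma}
\begin{proof}
Let $h=q^{-e}\le\frac12$. A tail $F$ is realized by $x(y+z)$, where
\[
F_x=\min\Bigl(\frac Fh,1\Bigr),\qquad F_y=\min\bigl(\max(F,h),1-h\bigr),\qquad F_z=\max\Bigl(0,1-\frac{1-F}h\Bigr).
\]
To see this, check the ranges $F\le h$, $h\le F\le1-h$ and $F\ge1-h$. We call $y$ a \emph{piece}. It has denominator $q^n$, and both of its boundary states have probability at least $h$.

We now split $x$ and $z$ in the same way. Each round lowers the exponent of their denominators by $e$, until it reaches 0. After $K$ rounds only deterministic switches remain to be split, and we have made fewer than $2^K$ pieces.

Fix a level $i$. At most one of the conditions $0<F_x(i)<1$, $h<F_y(i)<1-h$ and $0<F_z(i)<1$ holds, and none holds if $F(i)\in\{0,1\}$. Hence at most one piece has its tail at $i$ outside $\{h,1-h\}$. A piece with $\ell$ such levels has at most $\ell+2$ distinct tail values, and so at most $\ell+3$ states of positive probability. Let $N_j$ be the number of these states in piece $j$. Then $\sum_jN_j\le N+3\cdot2^K$. Apply Lemmas \ref{lem:cut}(b) and \ref{lem:heavy} to each piece.
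\end{proof}

\section{Realizing Binary $N$-state Distributions}

We first take $q=2$ and build the coarse parts and residues by plain cutting. This gives a bound with an unspecified constant, which we feed back into the construction in the next section.

\begin{theorem}[Binary Distributions]\label{thm:binary}
For all $N\ge2$ and $n\ge1$,
\[
L_2(N,n)=O\Bigl(\frac{Nn}{\log N}+N\sqrt n\Bigr).
\]
\end{theorem}
\begin{proof}
Let $b=K=\lfloor\min(\sqrt n,\frac13\log N)\rfloor$. If $b<5$, then $n$ or $N$ is bounded, and the bound $Nn$ of Lemma \ref{lem:cut}(c) suffices.

Otherwise Lemma \ref{lem:split} applies. Since $b\le n/b$, we have $f=O(n/b)$ and $\log Q=O(n)$. By \eqref{eq:J}, $J$ and $\Delta$ are also $O(n/b)$. Now $\sum_jN_j\le4N$, so Lemma \ref{lem:cut}(c) bounds the sum in \eqref{eq:master} by $O(Nn/b)$. The remaining term is
\[
O\bigl(N^{2/3}(n/b)\log N+N^{1/3}n\bigr)=O(Nn/b).
\]
Finally, $n/b=O(n/\log N+\sqrt n)$.
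\end{proof}

\section{Realizing Rational Distributions}

With Theorem \ref{thm:binary} available, the coarse parts and residues become cheap. We can then take digits of almost $\log N$ bits, and nearly all pswitches go to attaching states to digits.

\begin{theorem}[Rational Distributions]\label{thm:main}
Fix $q\ge2$. For all $N\ge2$ and $n\ge1$, every $N$-state distribution with denominator $q^n$ is realized by a planar circuit over $\{\frac12,\frac1q\}$ with at most
\[
\Bigl(1+O\bigl((\log N)^{-1/4}\bigr)\Bigr)\frac{Nn}{\log_qN}+O\bigl(N\sqrt{\log N}\bigr)
\]
pswitches.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cut}(b) we may assume that $N$ is large in terms of $q$. Put $\lambda=\log N$, $K=\lfloor\lambda^{3/4}\rfloor$ and $b=\lfloor\lambda\rfloor-2K$. Then $f=O(n/K+1)$ and $\log Q=n\log q+O(n/K+1)$. By \eqref{eq:J},
\[
J\le\bigl(1+O(\lambda^{-1/4})\bigr)\frac{n\log q}{\lambda}+O(1).
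\]
We estimate the three parts of \eqref{eq:master}.

\emph{Part 1: Attaching states to digits.} Since $\sum_jN_j\le N+3\cdot2^K$,
\[
\sum_jJN_j\le\bigl(1+O(\lambda^{-1/4})\bigr)\frac{Nn}{\log_qN}+O(N).
\]

\emph{Part 2: Coarse parts and residues.} Each exponent $\lceil\log N_j\rceil+\Delta$ is at most $\sigma=\lceil\lambda\rceil+\Delta=O(n/K+\lambda)$. Separating the pieces with $N_j<\sqrt N$ from the others, we find
\[
\sum_j\frac{N_j}{\log N_j}\le2^K\sqrt N+\frac2\lambda\sum_jN_j=O(N/\lambda).
\]
By Theorem \ref{thm:binary}, the $L_2$ terms sum to $O(N\sigma/\lambda+N\sqrt\sigma)$. We have $\sqrt{n/K}=O(n\lambda^{-5/4}+\lambda^{1/2})$ by the inequality of arithmetic and geometric means. So these terms are $O(Nn\lambda^{-5/4}+N\sqrt\lambda)$.

\emph{Part 3: Building the digits.} Since $2^{K+b}\le N2^{-K}$, the last term of \eqref{eq:master} is
\[
O(NJ\lambda2^{-K}+2^Kn)=O(Nn\lambda^{-5/4}+N).
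\]
Adding the three parts proves the theorem.
\end{proof}

\section{Optimality}

Could another construction, or a better switch set, do much better? We answer this by counting circuits, following Shannon \cite{Sh}. Deterministic switches are free in our cost measure, so we must first show that only a few of them matter.

\begin{lemma}[Deterministic Switches]\label{lem:det}
Every circuit with at most $m$ pswitches is equivalent to one with at most $m$ pswitches and at most $m+1$ deterministic switches, whose graph is connected after the edge $st$ is added. Planarity is preserved.
\end{lemma}
\begin{proof}
Add a marker edge $e_0=st$, and discard the components that do not contain it. List the deterministic switches in order of decreasing state. Delete each one whose ends are already joined by earlier deterministic switches. This changes no connection at any level. If there are $V$ vertices, at most $V-1$ deterministic switches remain.

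Start from the graph on all $V$ vertices that contains $e_0$ and the pswitches, and insert the remaining deterministic switches in order. Call a switch \emph{linking} if it joins two components when it is inserted. We start with at least $V-m-1$ components and end with one. So at least $V-m-2$ switches are linking, and at most $m+1$ are not.

We claim that the linking switches can all be raised to state $N-1$. At any level, the closed deterministic switches form an initial segment of the list. Take this segment together with $e_0$ and all pswitches, and add the later linking switches in order. Each joins two components, so none lies on a cycle of the resulting graph. A simple $s$--$t$ path forms a cycle with $e_0$, and therefore uses none of them. This proves the claim. Now contract the linking switches, which keeps $s$ and $t$ distinct, and remove $e_0$.
\end{proof}

In particular, counting deterministic switches as well would at most double the bound of Theorem \ref{thm:main}, up to an additive 1.

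\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $q\ge2$ and a finite switch set $\mathbf S$. Suppose that every $N$-state distribution with denominator $q^n$ is realized with at most $m$ pswitches from $\mathbf S$.
\begin{enumerate}
\item[(a)] If the circuits are planar, then
\[
m+1\ge\frac{(N-1)(n\log q-\log N)}{\log N+O(1)}.
\]
\item[(b)] For arbitrary circuits, if $n\ge2\log_qN$, then $m+1=\Omega\bigl(Nn/\log(Nn)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The number of distributions is $\binom{q^n+N-1}{N-1}\ge(q^n/N)^{N-1}$. By Lemma \ref{lem:det}, each is realized by a connected graph with $E\le2m+2$ edges, including $e_0$. Given the graph, there are at most $(|\mathbf S|+1)^E$ choices for the types of the edges. There are at most $N^{m+1}$ choices for the deterministic states.

Tutte \cite{Tut} showed that the number of rooted planar maps with $E\ge1$ edges is
\[
\frac{2\cdot3^E(2E)!}{E!\,(E+2)!}\le12^E.
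\]
Rooting at $e_0$, we see that planar circuits give at most $(cN)^{m+1}$ distributions, where $c$ depends only on $\mathbf S$. Taking logarithms proves (a).

In general there are at most $(2m+3)^{2E}$ graphs with $E$ edges, and hence at most $(c'(m+1)^4N)^{m+1}$ distributions. If $m+1\ge Nn$ there is nothing to prove. Otherwise, taking logarithms proves (b).
\end{proof}

\begin{corollary}
Fix $q$, and let $N\to\infty$ with $n/(\log N)^{3/2}\to\infty$. Then
\[
L_q(N,n)=(1+o(1))\frac{Nn}{\log_qN},
\]
and no finite switch set gives planar circuits with a smaller leading constant. If also $n\le N^{O(1)}$, then nonplanar circuits can save at most a constant factor.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:lower}.
\end{proof}

\section{Realizing Distributions without a Fair Switch}

Is the switch $\frac12$ necessary? For even $q$ it belongs to $\mathbf S_q$, so Theorem \ref{thm:main} shows that $\mathbf S_q$ realizes every distribution with denominator $q^n$. For odd $q$ there is one obstruction, and we will show that there is no other.

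\begin{theorem}[Odd Denominators]\label{thm:odd}
Let $q\ge3$ be odd. A distribution $(\frac{a_0}{q^n},\dots,\frac{a_{N-1}}{q^n})$ is realizable over $\mathbf S_q$ if and only if exactly one $a_i$ is odd. In that case it is realizable by a planar circuit.
\end{theorem}

For example, $(\frac15,\frac25,\frac25)$ is realizable over $\mathbf S_5$, but $(\frac15,\frac15,\frac35)$ is not.

We work in the ring $\A=\mathbb Z[1/q]$. A congruence modulo $M$ means that the difference lies in $M\A$. For a positive integer $M$ prime to $q$, we have $\A/M\A=\mathbb Z/M\mathbb Z$, and every nonzero ideal of $\A$ is generated by such an $M$. In particular, elements of $\A$ are even or odd.

Let $\PP\subset\A$ consist of $0$, $1$ and the probabilities realized by two-state sp circuits over $\mathbf S_q$. It is closed under products. By the duality of \cite{WB}, which exchanges series with parallel and $p$ with $1-p$, it is also closed under $p\mapsto1-p$.

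The plan resembles Section III. We first realize a nearby distribution with the right residues, and then remove the remaining error with a mixer.

\subsection{Approximation with Prescribed Residues}

\begin{lemma}[Two States]\label{lem:two}
Let $M$ be a positive integer prime to $q$. Every nonempty open interval in $(0,1)$ contains an element of $\PP$ from each residue class modulo $M$.
\end{lemma}
\begin{proof}
Shrink the interval so that its endpoints lie in $(0,1)$. Choose a negative power $\xi$ of $q$ with $\xi\equiv1\pmod M$, smaller than both the length and the left endpoint of the interval. The three maps
\[
x\mapsto\xi(x+q-1),\qquad x\mapsto\xi x,\qquad x\mapsto x+\xi(1-\xi)(1-x)
\]
preserve $\PP$. The first adds $q-1$ to the residue, and the other two leave it unchanged. The numbers $j/q$ with $0\le j<q$ represent all classes modulo $q-1$. So from one of them, the first map reaches the desired class modulo $M$. The second map then moves us below the interval. Iterating the third moves us towards 1 in steps shorter than $\xi$, so we land in the interval.
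\end{proof}

\begin{lemma}[$N$ States]\label{lem:many}
Let $M$ be a positive even integer prime to $q$. Let $r_0,\dots,r_{N-1}$ be integers, exactly one of them odd, with $\sum_ir_i\equiv1\pmod M$. Then every nonempty open set of distributions contains a distribution $(x_i)$, realized by an sp circuit over $\mathbf S_q$, with $x_i\equiv r_i\pmod M$ for all $i$.
\end{lemma}
\begin{proof}
Write $M=2^aM'$ with $M'$ odd. We first use Lemma \ref{lem:cut}(a) to build three sp circuits whose pswitches have rational probabilities, not necessarily in $\PP$.
\begin{enumerate}
\item $X_1$ realizes a rational distribution in the open set.
\item $X_2$ uses only $\frac12$ and realizes a distribution congruent to $(r_i)$ modulo $M'$. For this, choose $2^\ell\ge NM'$ with $2^\ell\equiv1\pmod{M'}$. Give state $i\ge1$ the probability $(r_i\bmod M')/2^\ell$.
\item $X_3$ uses only probabilities with odd denominators and realizes a distribution congruent to $(r_i)$ modulo $2^a$. For this, take positive integers $r_i'\equiv r_i\pmod{2^a}$ and normalize them by their sum. Repeatedly cut off a first or last state whose $r'_i$ is even. The remaining total is always odd, and it serves as the denominator of the next cut.
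\end{enumerate}
Form $\epsilon_1X_1+\epsilon_2X_2+\epsilon_3X_3$ with three new pswitches $\epsilon_j$. Its probabilities are integer polynomials in the pswitch probabilities. By Lemma \ref{lem:two} and the Chinese remainder theorem, we can replace every pswitch by an element of $\PP$ so that all of the following hold.
\begin{enumerate}
\item As real numbers, $(\epsilon_1,\epsilon_2,\epsilon_3)$ is close to $(1,0,0)$, and the pswitches of $X_1$ are close to their original values.
\item Modulo $M'$, we have $(\epsilon_1,\epsilon_2,\epsilon_3)\equiv(0,1,0)$, and the pswitches of $X_2$ keep their values.
\item Modulo $2^a$, we have $(\epsilon_1,\epsilon_2,\epsilon_3)\equiv(0,0,1)$, and the pswitches of $X_3$ keep their values.
\end{enumerate}
The resulting distribution is close to that of $X_1$, and it is congruent to $(r_i)$ modulo both $M'$ and $2^a$.
\end{proof}

\subsection{Fan Mixers}

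The mixers $\Mix_f$ are no longer available. In their place we let $W$ be a fan, in which each new blade raises the ratio $Z/B$ by exactly $\frac1{q-1}$. This produces ratios that no single pswitch in $\A$ can have.

\begin{lemma}[Fan Mixer]\label{lem:fan}
For every positive integer $M$ and every $0<\eta<1$, there is a planar mixer over $\mathbf S_q$ with $\alpha>1-\eta$ and $\beta>0$, such that $\alpha$ is invertible modulo $\beta M$, and $\beta$ and $\gamma$ are even.
\end{lemma}
\begin{proof}
We grow $W$ as a path from $v$, with spokes to $t$. Let $z$ be the current end of the path. Define $Z,B,T$ as in Lemma \ref{lem:bridge} with $z$ in place of $s$, and let $G$ be the probability that $v$ is not connected to $t$. Initially $z=v$, so $B=G=1$ and $Z=T=0$.

A \emph{blade} $(c,a)$ consists of two steps. We first join $z$ to $t$ by a pswitch that is \emph{open} with probability $c$. We then extend the path by a pswitch that is closed with probability $a$. Conditioning on the new pswitch in each step gives
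\begin{align*}
\text{spoke:}\quad&(B,Z,G,T)\mapsto\bigl(cB,\ cZ,\ G-(1-c)B,\ cT\bigr),\\
\text{extension:}\quad&(B,Z,G,T)\mapsto\bigl(aB,\ aZ+(1-a)G,\ G,\ aT+1-a\bigr).
\end{align*}
The last end of the path will be $s$. With the bridge of Lemma \ref{lem:bridge} and the edge $st$, the graph is then a wheel with hub $t$ and one doubled spoke. So the circuit is planar.

\emph{Part 1: Making $Z=2B$.} Fix $c=1-\frac1q$, and use the blades $(c,a_j)$ with $a_j=1-c^j/q\in\PP$, for $j=0,1,\dots$. We claim that after $j$ blades,
\[
B=c^jG,\qquad Z=\frac j{q-1}B.
\]
This holds for $j=0$. If it holds for $j$, the next spoke changes $G$ to $a_jG$. The new values are therefore $G'=a_jG$, $B'=a_jcB$ and
\[
Z'=a_jcZ+\frac{c^j}qa_jG=a_j\Bigl(cZ+\frac Bq\Bigr)=\frac{j+1}{q-1}B',
\]
which proves the claim. We stop after $2(q-1)$ blades. From now on $B,Z,G,T$ denote the values at this point. Thus $Z=2B$ and $B=\rho G>0$, where $\rho=c^{2(q-1)}$.

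\emph{Part 2: Balancing the bridge.} Take $\delta'\in\PP\cap(0,1)$ and put $\delta=\rho c\delta'$. Add a last blade $(c_*,a_*)$, and complete the bridge, using
\[
c_*=\frac{1-\rho}\rho\,\delta,\qquad a_*=\frac{\delta(1+\delta)}q,\qquad g=1-\delta,\qquad r=\frac{\delta(1-\delta)}q.
\]
All four lie in $\PP$. Indeed $c_*=(1-\rho)c\delta'$, and $(1+\delta)/q$ is realized by $1/q$ in parallel with $\rho\delta'/q$.

After the last spoke we have $B_1=c_*B=\delta(G-B)$, $Z_1=2B_1$ and $G_1=B_1(1+\delta)/\delta$. After the extension we have $B_2=a_*B_1$ and
\[
Z_2=2a_*B_1+(1-a_*)G_1=\frac{(1+\delta)(1-r)}\delta B_1.
\]
Hence $Z_2(1-g)r=(1+\delta)r(1-r)B_1=B_2\,g(1-r)$, which is \eqref{eq:balance}.

Put $\tau=T(1-\rho)/\rho\ge0$, a rational number independent of $\delta$. The final value of $T$ is $T_2=1-\delta(1+\delta)(1-\tau\delta)/q$. Lemma \ref{lem:bridge} gives a mixer with
\[
\alpha=T_2\,(1-\delta)\Bigl(1+\frac{\delta^2}q\Bigr),\qquad
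\beta=\frac{G-B}{q^2}\,\delta^2(1+\delta)\bigl(q-\delta(1-\delta)^2\bigr)>0.
\]
Since $\tau\delta=c_*T\in\A$, we have $\alpha\equiv T_2\equiv1$ and $\beta\equiv0$ modulo $\delta$. As $\delta$ is even, so are $\beta$ and $\gamma=1-T_2-\beta$.

\emph{Part 3: Coprimality.} Regard $\alpha$ and $\beta$ as polynomials in $\delta$ over $\mathbb Q$. We show that they have no common complex root. Clearly $\alpha(0)\ne0$ and $\alpha(-1)\ne0$. Any other root of $\beta$ satisfies $\delta(1-\delta)^2=q$, and we test it against the three factors of $\alpha$.
\begin{enumerate}
\item It is not $1$.
\item If $\delta^2=-q$, then $\delta(1-\delta)^2=2q+(1-q)\delta$ is not real, a contradiction.
\item If $T_2=0$, then $(1+\delta)(1-\tau\delta)=(1-\delta)^2$, so $\delta=(3-\tau)/(1+\tau)$. A rational root of the monic equation $\delta(1-\delta)^2=q$ is an integer. But then the left side is even, while $q$ is odd.
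\end{enumerate}
So there are $U,V\in\mathbb Z[\delta]$ and a positive integer $D$ with $U\alpha+V\beta=D$.

By Lemma \ref{lem:two}, choose $\delta'\equiv0\pmod{DM}$ so small that $\alpha>1-\eta$. Then $\alpha\equiv1\pmod{DM}$. The ideal of $\A$ generated by $\alpha$ and $\beta$ contains $D$, and therefore contains 1. So $\alpha$ is invertible modulo both $\beta$ and $M$, and hence modulo $\beta M$.
\end{proof}

\subsection{Exact Realization}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
\emph{Necessity.} Expand $F(i)$ as a sum over the settings of the pswitches. For each pswitch, exactly one of $p$ and $1-p$ is odd. So exactly one setting has odd probability. Modulo 2, $F(i)$ indicates whether the terminals are connected at level $i$ in this one setting. It follows that the only odd $a_i$ is the one whose index is the state of the circuit in that setting.

\emph{Sufficiency.} Let $p_i=a_i/q^n$. By Lemma \ref{lem:cut}(b) we may assume that all $p_i>0$ and $N\ge2$.

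We first build an adjustable circuit $Y$. Take any mixer $(\alpha_0,\beta_0,\gamma_0)$ from Lemma \ref{lem:fan}, and form a complete binary tree of its copies, of depth $d=(q-1)(N-1)$. At least $d$ leaves have the weight $\mu=\alpha_0^{d-1}\beta_0$. Assign $q-1$ of these leaves to each state $i\ge1$, and put all other leaves in state 0.

Let $y_i\in\A\cap[0,1)$ be arbitrary. Then $(q-1)y_i$ is a sum of $q-1$ numbers whose finite base-$q$ expansions use only the digits $0$ and $q-1$. Namely, the $\ell$th summand has the digit $q-1$ wherever the digit of $y_i$ is at least $\ell$. Each summand lies in $\PP$, since it arises from 0 by the maps $x\mapsto x/q$ and $x\mapsto(q-1+x)/q$. Place each summand, in series with a deterministic switch in state $i$, at one of the leaves assigned to $i$. Then $Y$ gives state $i\ge1$ the probability $(q-1)\mu y_i$, plus a fixed $\gamma_Y\in\A\cap[0,1]$ on state $N-1$.

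Next apply Lemma \ref{lem:fan} with $\eta=\min_ip_i$ and with $M$ the numerator of $(q-1)\mu$. We get a mixer $(\alpha,\beta,\gamma)$ such that $\alpha$ is invertible modulo the even number $\nu=(q-1)\mu\beta$. Put $p'_i=p_i$ for $1\le i\le N-2$, and $p'_{N-1}=p_{N-1}-\gamma-\beta\gamma_Y$. Since $\gamma+\beta\le1-\alpha<\eta$, all $p'_i$ are positive, and $\sum_{i\ge1}p'_i\le1-p_0<\alpha$. So the conditions
\begin{equation}\label{eq:window}
0<p'_i-\alpha x_i<\nu\qquad(1\le i\le N-1)
\end{equation}
define a nonempty open set of distributions $(x_i)$.

Consider the residues $r_i=\alpha^{-1}p'_i$ modulo $\nu$ for $i\ge1$, and $r_0=1-\sum_{i\ge1}r_i$. As $\alpha$ is odd and $\beta,\gamma$ are even, each $r_i$ has the parity of $p_i$. So exactly one is odd. Lemma \ref{lem:many} gives a circuit $X$ whose distribution satisfies \eqref{eq:window} and has these residues. Then
\[
y_i=(p'_i-\alpha x_i)/\nu\in\A\cap(0,1).
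\]
Use these values in $Y$, and place $X$ and $Y$ in the slots of the mixer. Each state $i\ge1$ receives $\alpha x_i+\nu y_i=p_i'$, and state $N-1$ receives $\gamma+\beta\gamma_Y$ in addition. This is the desired distribution.
\end{proof}

\begin{corollary}[Two-state Distributions]
For every fixed $q\ge2$, every probability $a/q^n$ is realized by a planar two-state circuit over $\mathbf S_q$ with $O(n)$ pswitches.
\end{corollary}
\begin{proof}
For even $q$ this is known \cite{ZLB}, and it also follows from Theorem \ref{thm:main}. Let $q$ be odd. Then exactly one of $a$ and $q^n-a$ is odd. If $p=a/q^n$ is below $\frac1q$, put a $\frac1q$-pswitch in series. If it is above $1-\frac1q$, put a $\frac{q-1}q$-pswitch in parallel. Either step reduces $n$ by one, so we may assume $\frac1q\le p\le1-\frac1q$.

Run the preceding proof with $N=2$ and $\eta=\frac1q$. The mixers no longer depend on $p$, and \eqref{eq:window} allows an interval of values $x_1\in(0,1)$ whose length is bounded below. By Lemma \ref{lem:two}, a fixed finite family of circuits $X$ serves for all $p$. Then $y_1$ has $n+O(1)$ digits, so $Y$ has $O(n)$ pswitches.
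\end{proof}

\section{Conclusion}
Suitably balanced bridges add distributions exactly. This let us share switches between states and determine, for fixed $q$, the asymptotic planar cost $Nn/\log_qN$ when $N\to\infty$ and $n$ grows faster than $(\log N)^{3/2}$. It also let us determine the distributions generated by $\mathbf S_q$ for every $q$.

We do not know whether the term $N\sqrt{\log N}$ can be lowered to $O(N)$, or whether nonplanar circuits are substantially smaller when $n$ is superpolynomial in $N$. We have also not studied whether the robustness bounds of \cite{LB} extend to our circuits.

\end{document}
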